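# Projective Composition by Trading Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley et al. (2025) proved that reverse diffusion with linearly combined scores generates a projective composition whenever the inputs are Factorized Conditionals. We give a simpler proof. We draw one sample from each distribution, trade blocks of coordinates between the samples, and take one expectation. The argument needs no information about the independence structure or marginals of the noisy distributions. It applies to arbitrary clean distributions and covers orthogonal feature spaces with no extra step. We also prove the feature-space theorem of the same paper without Jacobians, and its non-smoothness lemma with three Gaussians in the plane.

## 1. Introduction

Pretrained diffusion models can be combined by adding and subtracting their scores (Liu et al., 2022; Du et al., 2023). For a running example, take three models. The first draws an empty table, the second draws the table with a cube on the left, and the third draws it with a sphere on the right. Sampling with the score

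$$\nabla\log p^t_{\rm cube}+\nabla\log p^t_{\rm sphere}-\nabla\log p^t_{\rm empty}$$

can produce both objects together, although no model has seen such an image. (The superscript $t$ denotes the noise level.) The main theorem of Bradley et al. (2025) says that this procedure is exact when each model alters its own region of an independent background.

Why should one formula be right at every noise level? Draw one image from each model. Trade the left region of the cube image with that of the empty image, and then do the same with the right region of the sphere image. We now hold one image with both objects and two empty images. Each pixel value is still at its original position in one of the three, so their total squared distance to any reference image $x$ is unchanged. The Gaussian noise kernel depends only on squared distance, and averaging over the draws gives

$$p^t_{\rm empty}(x)\,p^t_{\rm cube}(x)\,p^t_{\rm sphere}(x)=p^t_{\rm both}(x)\,p^t_{\rm empty}(x)^2 .$$

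The combined score is therefore the score of $p^t_{\rm both}$. The general proof is no longer than this example.

### 1.1 Contributions and Organization

The results below are due to Bradley et al., and our contribution is the proofs. Section 3 fixes the setting and recalls the existing argument. Section 4 proves their main theorem, Correctness of Composition (their Theorem 5.3), together with its orthogonal extension (their Lemma 7.1). Section 5 proves Feature-space Composition (their Theorem 6.1) with the smoothness assumption removed. Section 6 treats Composition Non-Smoothness (their Lemma 7.2), and Section 7 comments on practical samplers.

We assume no result from their paper. Like theirs, our proof ends with the standard fact that reverse diffusion with exact scores recovers a single given distribution. Appendix A proves this fact for completeness.

## 2. Related Work

**Factorized Conditionals.** The closest work is Bradley et al. (2025), whose picture of objects pasted onto a background motivates our argument. Bradley (2025) characterizes the same product structure by locality of scores. Soiffer et al. (2026) show that Feynman–Kac corrections vanish for Factorized Conditionals; their proof, like the original, first shows that noising preserves factorization. They also show that composition and noising can fail to commute even for Gaussians. Kumar et al. (2026) adapt the theory to autoregressive models, cancelling likelihood ratios token by token and following the original reparameterization argument in feature space.

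**Exchanging Coordinates.** Trading coordinates between independent samples is a classical device. It underlies the Efron–Stein–Steele inequality (Steele, 1986) and the recombination models of population genetics (see Caputo & Parisi, 2024). Our use of it also resembles the fact that an elastic collision preserves a product of Maxwellian densities. We know of no earlier application to score composition.

## 3. The Prior Proof of Correctness

### 3.1 Defining the Setting

**Diffusion.** The forward process is $dx=f(t)x\,dt+g(t)\,dw$ on $[0,T]$, where the scalar functions $f$ and $g^2$ are integrable and $g(t)>0$ for $t>0$. This includes the variance-preserving and variance-exploding schedules. Started from any distribution $q$ on $\mathbb R^n$, the process has at time $t>0$ the smooth positive density

$$q^t(x)=\mathbb E_{X\sim q}\,K_t(x,X),\qquad K_t(x,y)=(2\pi\sigma_t^2)^{-n/2}\exp\Big(-\frac{\|x-\alpha_ty\|^2}{2\sigma_t^2}\Big), \tag{1}$$

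where $\alpha_t=\exp\int_0^tf$ and $\sigma_t^2=\alpha_t^2\int_0^t g^2/\alpha^2$. The reverse SDE with scores $s_t$ is

$$dx=\big(f(t)x-g(t)^2s_t(x)\big)\,dt+g(t)\,d\bar w, \tag{2}$$

run from $t=T$ down to $t=0$.

**Fact 3.1** (Time Reversal; Anderson, 1982). *If $s_t=\nabla\log q^t$ and $x_T\sim q^T$, then the output $x_0$ of (2) has law $q$.*

**Composition.** Let $\vec p=(p_0,p_1,\dots,p_k)$ be distributions on $\mathbb R^n$, and write $\vec p^{\,t}=(p_0^t,\dots,p_k^t)$. The index $0$ denotes the background, for which Bradley et al. use $b$.

**Definition 3.2** (Composition Operator). *With $Z$ a normalizing constant,*

$$\mathcal C[\vec p\,]=\frac1Z\,p_0\prod_{i=1}^k\frac{p_i}{p_0}. \tag{3}$$

Fix a partition $M_0,\dots,M_k$ of the coordinates and a *feature map* $\mathcal A$, meaning a bijection of $\mathbb R^n$ that is Borel measurable in both directions. We call $\Pi_jx=\mathcal A(x)|_{M_j}$ the $j$-th *block* of $x$. Each choice of blocks specifies exactly one point. Pixel space is the case $\mathcal A=\mathrm{Id}$.

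**Definition 3.3** (Factorized Conditionals). *The distributions $\vec p$ are Factorized Conditionals with respect to $\mathcal A$ if the blocks are independent under each of them, with laws as follows:*

1. *Under $p_0$, block $j$ has some law $\mu_j$.*
2. *Under $p_i$ with $i\ge1$, block $i$ has some law $\nu_i$, and every other block $j$ has law $\mu_j$.*

For $\mathcal A=\mathrm{Id}$ this is their Definition 5.2. Its second condition makes $p_0$ the product of the $\mu_j$, and its other two conditions make $p_i$ the same product with the $i$-th factor replaced.

The *target* $\hat p$ is the distribution whose blocks are independent with laws $\mu_0,\nu_1,\dots,\nu_k$. For every $i$, block $i$ has the same law under $\hat p$ as under $p_i$. This is what it means for $\hat p$ to be a *projective composition* with respect to $\{\Pi_i\}$.

### 3.2 The Factorization Argument

In pixel space, Bradley et al. establish three intermediate claims:

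1. For any Factorized Conditionals, the marginal densities in (3) cancel, leaving a product of block marginals.
2. The noisy distributions $\vec p^{\,t}$ are again Factorized Conditionals.
3. The resulting product of noisy marginals equals $\hat p^{\,t}$.

The last two hold because coordinatewise noise preserves product structure. For orthogonal $\mathcal A$, they add two more:

4. The operator $\mathcal C$ commutes with changes of variables, by a Jacobian computation.
5. Noising commutes with orthogonal maps.

Fact 3.1 then finishes the proof. The pixel-space argument is already short, but it has to carry the factorization through the noise. The next section reaches the conclusion without these five claims.

## 4. Our Proposal: Trading Blocks

Arrange one sample from each distribution as the rows of an array, with one column per block. In each column $i\ge1$, exchange the top entry with the diagonal entry. For $k=2$, the laws of the entries change as follows:

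$$
\begin{array}{c|ccc}
p_0&\mu_0&\mu_1&\mu_2\\
p_1&\mu_0&\boxed{\nu_1}&\mu_2\\
p_2&\mu_0&\mu_1&\boxed{\nu_2}
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{c|ccc}
\hat p&\mu_0&\boxed{\nu_1}&\boxed{\nu_2}\\
p_0&\mu_0&\mu_1&\mu_2\\
p_0&\mu_0&\mu_1&\mu_2
\end{array}
$$

**Theorem 4.1** (Correctness of Composition). *Let $\vec p$ be Factorized Conditionals with respect to an orthogonal linear map $\mathcal A$, such as the identity. Then $\mathcal C[\vec p^{\,t}]=\hat p^{\,t}$ for all $0<t\le T$. The reverse SDE with scores $s_t=\nabla\log\mathcal C[\vec p^{\,t}]$, started from $\mathcal C[\vec p^{\,T}]$, generates the projective composition $\hat p$.*

*Proof.* Draw independent $X_i\sim p_i$ for $0\le i\le k$. For each $i\ge1$, let $X_0$ and $X_i$ trade their $i$-th blocks, and call the results $Y_0,\dots,Y_k$. All the blocks are independent and have only been moved, so the $Y_i$ are independent, with $Y_0\sim\hat p$ and $Y_1,\dots,Y_k\sim p_0$.

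The trade only reorders the terms on the right of the Pythagorean identity

$$\sum_i\|x-\alpha_tX_i\|^2=\sum_{i,j}\|\Pi_jx-\alpha_t\Pi_jX_i\|^2 .$$

Hence $\prod_iK_t(x,X_i)=\prod_iK_t(x,Y_i)$, and taking expectations gives

$$p_0^t(x)\,p_1^t(x)\cdots p_k^t(x)=\hat p^{\,t}(x)\,p_0^t(x)^k. \tag{4}$$

Since $p_0^t>0$, this says $\mathcal C[\vec p^{\,t}]=\hat p^{\,t}$, with $Z=1$. Apply Fact 3.1 to $\hat p$. ∎

*Remark 4.2 (Singular distributions).* We assumed nothing about the densities, moments or supports of the $p_i$. The background may be a single empty image, and $\hat p$ may lie outside the support of every $p_i$. The ratios in (3) are then undefined at $t=0$, but the proof never forms them there.

*Remark 4.3 (The earlier claims are not hidden in the trade).* Both proofs exploit the product form of the Gaussian kernel, but ours needs less. It only requires $K(x,y)$ to be a product over the blocks of $y$ for each fixed $x$. For example, take data over a finite alphabet, and let the noise erase a random set $S$ of coordinates, chosen independently of the data with any law. If $S(x)$ is the set of erased coordinates of $x$, then

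$$K(x,y)=\Pr[S=S(x)]\prod_{\ell\notin S(x)}\mathbf 1[x_\ell=y_\ell].$$

The trade preserves $\prod_iK(x,X_i)$, so (4) holds for this noise too. Yet Claim 2 of Section 3.2 can be false here: if exactly one of two blocks is erased at random, the noisy blocks are dependent.

## 5. Composition in Feature Space

For a general feature map, composition is still correct at $t=0$. The statement requires the ratios in (3) to exist, so we assume that each $p_i$ is absolutely continuous with respect to $p_0$ and read $p_i/p_0$ as $dp_i/dp_0$. This assumption is implicit in the original, which divides by the background density.

**Theorem 5.1** (Feature-space Composition). *Let $\vec p$ be Factorized Conditionals with respect to any feature map $\mathcal A$, with $p_i\ll p_0$ for all $i$. Then $\mathcal C[\vec p\,]$ is the projective composition $\hat p$.*

*Proof.* Since $p_i\ll p_0$, we can write $\nu_i=w_i\mu_i$ for a function $w_i$. Multiplying a product measure by a function of one block changes only that factor. So multiplying $p_0$ by $w_i\circ\Pi_i$ replaces $\mu_i$ with $\nu_i$ and gives $p_i$; that is, $p_i/p_0=w_i\circ\Pi_i$. Multiplying $p_0$ by all $k$ of these ratios makes all $k$ replacements and gives $\hat p$. ∎

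This is the original cancellation, with $p_0$ in place of Lebesgue measure as the reference. That choice removes the Jacobians and the reparameterization lemma, so $\mathcal A$ need not be differentiable or even continuous. For orthogonal $\mathcal A$, it also identifies the output in Theorem 4.1 with $\mathcal C[\vec p\,]$, as their Lemma 7.1 asserts.

## 6. Sampling without Orthogonality

Orthogonality entered the proof of Theorem 4.1 only through the Pythagorean identity. Without it, the path $\mathcal C[\vec p^{\,t}]$ can move abruptly and leave the diffusion path of $\hat p$.

**Lemma 6.1** (Composition Non-Smoothness). *Take $\alpha_t=1$ and $\sigma_t=t$ for $t\ge0$. For every $\tau>0$ there are Gaussians $p_0,p_1,p_2$ on $\mathbb R^2$, which are Factorized Conditionals with respect to a linear map, such that the path $c_t=\mathcal C[\vec p^{\,t}]$ and its inputs satisfy:*

1. *$W_2(p_i^t,p_i^{t'})\le\sqrt2\,|t-t'|$ for all $i,t,t'$.*
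2. *$W_2(c_0,c_\tau)\ge\frac12$, so the composed path has Lipschitz constant at least $1/(2\tau)$.*
3. *$W_2(\hat p^{\,\tau},c_\tau)\ge\frac12$.*

Bradley et al. use four-dimensional Gaussian mixtures and the mixture-Wasserstein bounds of Delon & Desolneux (2020). With single Gaussians it suffices to compare means. The proof is in Appendix B.

## 7. Practical Implications

**Other Samplers.** By (4), the composed score and the score of $\hat p^{\,t}$ are the same function. Any score-based sampler, discretized or not, therefore behaves exactly as it would with a perfect model of $\hat p$.

**Starting from Pure Noise.** As in Fact 3.1, exactness refers to a sampler started from the time-$T$ distribution. In practice one starts from $\mathcal N(0,\sigma_T^2I)$. Shifting this Gaussian by $a$ moves it by at most $\min\{1,\|a\|/\sigma_T\}$ in total variation, and running the sampler cannot increase total variation. The output is thus within $\mathbb E_{Y\sim\hat p}\min\{1,\alpha_T\|Y\|/\sigma_T\}$ of $\hat p$. This error tends to zero as $\alpha_T/\sigma_T\to0$.

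## 8. Conclusion

For Factorized Conditionals, one background sample and $k$ concept samples can be rearranged into one composed sample and $k$ background samples. When the blocks are orthogonal, the product of the Gaussian kernels is unchanged by this rearrangement. Taking its expectation proves that score composition is correct at every noise level.

## A. Reverse Diffusion and Proof of Fact 3.1

Fact 3.1 does not involve composition, and Bradley et al. use it without proof. We verify that it needs no assumption on $q$. The method is the standard innovations argument of filtering theory, familiar also from stochastic localization (see Montanari, 2023). It uses two textbook results (Karatzas & Shreve, 1991, Chapters 3 and 5):

- *Lévy's characterization.* A continuous martingale that starts at zero and has quadratic covariation $rI$ at time $r$ is a Brownian motion for its filtration.
- *Uniqueness.* For an SDE with additive Brownian noise and a drift that is smooth in time and space, the initial law determines the law of the solution up to explosion.

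*Proof.* Divide the state by $\alpha_t$ and use $\sigma_t^2/\alpha_t^2$ as the time variable. This multiplies the score by $\alpha_t$ and reduces both SDEs to the case $f=0$, $g=1$. So let $x_t=X+B_t$, where $X\sim q$ and $B$ is an independent Brownian motion.

Put $\mathcal F_t=\sigma(x_u:t\le u\le T)$ and $S_t=\nabla\log q^t(x_t)$. Differentiating (1) under the expectation gives Tweedie's formula, $S_t=-\mathbb E[B_t\mid x_t]/t$. The increments of $B$ after time $t$ are independent of $(X,B_t)$, so

$$S_t=-\mathbb E[B_t\mid\mathcal F_t]/t .$$

In particular $\mathbb E\|S_t\|\le\sqrt{n/t}$, which is integrable on $(0,T]$.

For $0\le u\le t$, the bridge variable $B_u-(u/t)B_t$ is centered and independent of $\big(X,(B_r)_{r\ge t}\big)$. Hence $\mathbb E[B_u\mid\mathcal F_t]=-uS_t$. Since $\mathcal F_t\subseteq\mathcal F_u$, it follows that

$$\mathbb E[x_u-x_t\mid\mathcal F_t]=(t-u)S_t,\qquad\text{and}\qquad \mathbb E[S_u\mid\mathcal F_t]=S_t\quad\text{for }u>0.$$

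These two identities show that

$$W_r=x_{T-r}-x_T-\int_{T-r}^TS_u\,du$$

is a continuous martingale for the filtration $(\mathcal F_{T-r})_{0\le r\le T}$. It differs from $B_{T-r}-B_T$ by a continuous process of finite variation, so its quadratic covariation is $rI$. By Lévy's characterization it is a Brownian motion, independent of $x_T$.

Thus the forward process, read backward, solves (2) with initial law $q^T$. The drift is smooth for $t>0$ and this solution does not explode. By uniqueness, every solution started from $q^T$ has the same law on $(0,T]$. As $t\to0$, our solution converges to $X\sim q$. ∎

## B. Proof of Lemma 6.1

*Proof.* Let $u=(1,0)^\top$, $v=(1,1)^\top$ and $m=\frac52v$, and put $\Sigma_t=\tau^2(uu^\top+vv^\top)+t^2I$. Take the Gaussians whose noisy versions, for $t\ge0$, are

$$p_0^t=\mathcal N(0,\Sigma_t),\qquad p_1^t=\mathcal N(0,\Sigma_t+\tau^2uu^\top),\qquad p_2^t=\mathcal N(m,\Sigma_t).$$

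In the basis $(u,v)$, the coordinates under $p_0$ are independent $\mathcal N(0,\tau^2)$ variables. The distribution $p_1$ doubles the variance of the first, and $p_2$ shifts the second by $\frac52$. So these are Factorized Conditionals with $M_0=\emptyset$, and $\hat p$ has mean $m$.

For Part 1, couple $X+t\xi$ with $X+t'\xi$, where $X\sim p_i$ and $\xi\sim\mathcal N(0,I_2)$ are independent.

For Parts 2 and 3, note that $p_2^t(x)/p_0^t(x)\propto\exp(x^\top\Sigma_t^{-1}m)$. Multiplying $p_1^t$ by this factor shows that $c_t$ is Gaussian with mean

$$(\Sigma_t+\tau^2uu^\top)\Sigma_t^{-1}m=m+\big(u^\top\tau^2\Sigma_t^{-1}m\big)\,u .$$

We have

$$\Sigma_0=\tau^2\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad \Sigma_\tau=\tau^2\begin{pmatrix}3&1\\1&2\end{pmatrix},$$

so $\tau^2\Sigma_0^{-1}m=(0,\tfrac52)^\top$ and $\tau^2\Sigma_\tau^{-1}m=(\tfrac12,1)^\top$. Thus $c_\tau$ has mean $m+\frac12u$, while $c_0$ and $\hat p^{\,\tau}$ both have mean $m$. By Jensen's inequality, the $W_2$ distance between two distributions is at least the distance between their means. ∎
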